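# Rigid Coordination: Identifying Latent Progression with Stage-Varying Covariance from Unlabeled Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-sectional progression models describe a cohort as a mixture of Gaussians whose mean and covariance both move along unknown subtype trajectories. Interpreting such a model requires that the mixture determine the trajectories. ELPAC assumes this, pointing to a 1985 theorem of Bruni and Koch that has been refuted in one dimension. We prove a multivariate replacement. Models with continuous means and piecewise analytic covariances are identifiable if, somewhere on each nonconstant piece, the covariance velocity has three eigenvalues of one sign. The mean paths, the stage distribution and the number of subtypes are otherwise unrestricted, and neither factor structure nor genericity is assumed. In particular, velocity rank five always suffices, and a rotating correlation shows that rank four does not. Rank three suffices for non-algebraic paths. If the true model is also regular, uniqueness holds against competitors with no rank condition. For almost every ELPAC covariance parameter with at least three factors, and for every Lipschitz mean trajectory, the latent structure is therefore determined by the laws of triples of biomarkers.

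## 1 Introduction

A progression model is fitted to learn which subtypes exist, how their biomarkers evolve, and how the biomarkers covary at each stage. When each subject is seen once, all three must be recovered from a single mixture distribution. This can be impossible. For example, two biomarkers that are independent at every stage, with a common changing variance, can have the same pooled law as two biomarkers whose axis of correlation rotates with stage (Section 3.1). No sample size would reveal whether that cohort has any coordination.

Ding et al. [1] introduced ELPAC to estimate subtype, stage and stage-varying coordination jointly. Their Theorem 1 identifies the factors once the within-stage covariance is known. Their Proposition 1 covers the full model, but takes identifiability of the continuous Gaussian mixture as a hypothesis.

Earlier work does not supply that hypothesis. Finite Gaussian mixtures are identifiable [2, 3], while unrestricted ones are not [4, 5]. Bruni and Koch [6] claimed identifiability along injective $C^1$ curves, and theirs is the result to which [1] appeals. Nguyen and Nguyen [7], the closest work to ours, refuted that claim and characterized identifiability for one observed variable on a prescribed parameter set. Related multivariate results use an observed auxiliary variable and a fixed noise law [8], or finitely many convolution components on affine subspaces [9]. In a progression model the support is unknown and the noise covariance changes continuously along it.

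We show that a covariance moving in enough directions identifies the whole model. The proof uses two constructions. The first transforms the difference of two mixing measures so that components are sorted by their variance in a chosen direction. The second takes the jump of this transform across a covariance path and continues it to complex directions, where no other path can cancel its singularities.

This gives three contributions:

- We prove identifiability under an explicit condition on the covariance velocity alone. Trajectories may cross, branch or close up, and stage laws may be singular (Theorem 1).
- We show that the thresholds of three eigenvalues of one sign and of rank five are sharp (Proposition 1).
- We remove the mixture hypothesis for almost every ELPAC covariance parameter with at least three factors, even if no subject has more than three measurements (Theorem 2).

## 2 Method

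| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $c$; $S$ | subtype; stage | $R$; $C$ | numbers of biomarkers and subtypes |
| $\theta_c$; $\Sigma_c$ | mean path; covariance path | $G$; $\mu$ | mixing measure; difference of two |
| $Q_\Sigma(u)$ | $u^\top\Sigma u/2$, for $u\in\mathbb C^R$ | $\Phi$; $W$ | variance transform; its jump |

### 2.1 Problem formulation

A *trajectory model* consists of a finite number $C$ of subtypes, an arbitrary law $\pi$ for $(c,S)$ on $\{1,\dots,C\}\times[0,1]$, continuous mean paths $\theta_c:[0,1]\to\mathbb R^R$, and continuous positive definite covariance paths $\Sigma_c$. Each $\Sigma_c$ is piecewise analytic: $[0,1]$ splits into finitely many closed intervals, on each of which $\Sigma_c$ agrees with a function analytic near that interval. We call these restrictions *pieces*.

### 2.2 Observation model

We observe only $Y$, where

$$Y\mid c,S\sim\mathcal N\big(\theta_c(S),\Sigma_c(S)\big).\tag{1}$$

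The *mixing measure* $G$ is the law of $(\theta_c(S),\Sigma_c(S))$. It is unchanged by relabeling subtypes or warping the stage axis, so it is the natural target.

Suppose the subtypes trace disjoint simple arcs and have positive stage densities. Then these arcs are the connected components of the support of $G$. Hence $G$ determines $C$, the subtype proportions, the mean and covariance at each stage percentile, and the posterior of subtype and percentile given $Y$. Only the labels and the orientation of each arc remain free, and endpoint anchors fix both.

### 2.3 Construction I: the variance transform

Suppose two models have the same law and $\mu=G-\tilde G\ne0$. Comparing moment generating functions gives

$$\int e^{z^\top m+Q_\Sigma(z)}\,d\mu(m,\Sigma)=0,\qquad z\in\mathbb C^R.\tag{2}$$

Let $T$ be the projection of $\operatorname{supp}\mu$ to the covariance coordinate. For real $u$, put $h(u)=\max_{\Sigma\in T}Q_\Sigma(u)$. For $\varepsilon\in\{0,1\}$ and a Borel set $E$ of matrices, define

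$$\Phi^\varepsilon_E(u,v)=\int_{\Sigma\in E}\ \sum_{n\ge0}\frac{n!}{(2n+\varepsilon)!}\,\frac{(u^\top m)^{2n+\varepsilon}}{(v-Q_\Sigma(u))^{n+1}}\,d\mu.\tag{3}$$

This is holomorphic wherever $v\ne Q_\Sigma(u)$ for all $\Sigma\in T\cap\bar E$. Termwise integration over a large circle gives

$$\int_{\Sigma\in E}e^{\lambda u^\top m+\lambda^2Q_\Sigma(u)}d\mu=\frac1{2\pi i}\oint e^{\lambda^2v}\,(\Phi^0_E+\lambda\Phi^1_E)(u,v)\,dv.\tag{4}$$

For real $u$ and $\operatorname{Re}v>h(u)$, the functions $\Phi_T^0$ and $\Phi_T^1$ are Laplace transforms in $\lambda^2$: the first of the even part of (2) at $z=\lambda u$, the second of the odd part divided by $\lambda$. By analytic continuation,

$$\Phi_T^\varepsilon(u,v)=0\qquad\text{for }u\in\mathbb R^R,\ v\notin(-\infty,h(u)].\tag{5}$$

We omit $\varepsilon$ from statements that hold for both values.

### 2.4 Construction II: the jump along a covariance path

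The covariance paths of both models form a finite graph (Appendix B.1). On an edge $\Sigma(t)$, write $Q(u,t)=Q_{\Sigma(t)}(u)$ and $\dot Q=\partial_tQ$, and let $t$ range over a complex neighborhood of the parameter interval. Call $\{u:\dot Q(u,t)=0\}$ the *critical quadric* at $t$. For a disc $D$, put

$$X=\{(u,t):\dot Q(u,t)\neq0\},\qquad X(D)=X\cap(\mathbb C^R\times D).$$

Take $(u_0,t_0)\in X$ with $t_0$ real, and a short real interval $J$ around $t_0$. The function

$$\Psi(u,\tau)=\Phi_{\Sigma(J)}(u,Q(u,\tau))$$

is holomorphic near $(u_0,t_0)$ for nonreal $\tau$. Let $\Psi^\pm$ be its restrictions to $\pm\operatorname{Im}\tau>0$.

Call $t_0$ *smooth* if, for every such $u_0$, both $\Psi^+$ and $\Psi^-$ extend holomorphically to a neighborhood of $(u_0,t_0)$. The *jump* is then the germ $W=\Psi^+-\Psi^-$. It does not depend on $J$, and by (3),

$$W^\varepsilon(\lambda u,t)=\lambda^{\varepsilon-2}\,W^\varepsilon(u,t).\tag{6}$$

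For instance, if the means vanish and $\mu$ has an analytic density $w(t)$ on the edge, then $W^0=-2\pi i\,w/\dot Q$. This has a pole on the critical quadric unless $w=0$.

### 2.5 Identifiability

**Definition 1.** A piece is *rigid* if at least one of the following holds:

- **(R1)** At some stage, $\Sigma'$ has at least three positive or at least three negative eigenvalues.
- **(R2)** At some stage $\operatorname{rank}\Sigma'\ge3$, and the piece is not contained in an algebraic curve.

A model is rigid if each of its nonconstant pieces is rigid.

Condition (R1) holds whenever $\operatorname{rank}\Sigma'\ge5$ at one stage. For a factor model with linearly independent loadings, it says that three activations rise together or fall together.

**Definition 2.** A model is *regular* if its means are Lipschitz, its stage laws have bounded densities, the one-sided derivatives of each $\Sigma_c$ never vanish, and $\Sigma_c(s)=\Sigma_{c'}(s')$ implies $\theta_c(s)=\theta_{c'}(s')$.

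**Theorem 1 (Identifiability of rigid models).** *Let $\mathcal M$ be a rigid model, and let $\tilde{\mathcal M}$ be a trajectory model with the same law of $Y$. Suppose that either*

*(a) $\tilde{\mathcal M}$ is also rigid, or*

*(b) $\mathcal M$ is regular.*

*Then $G=\tilde G$.*

Part (a) allows arbitrary continuous means and arbitrary stage laws in both models. Part (b) places no further condition on the competitor.

*Proof sketch.* **(i)** Choose a direction in which a single $\Sigma_*\in T$ has the largest variance. **(ii)** Near that variance, (5) forces the jumps of the paths leaving $\Sigma_*$ to exist and sum to zero. **(iii)** This relation continues analytically to a critical quadric of any rigid path. **(iv)** Rigidity prevents another path from being critical there at the same variance. The rigid path's jump therefore has no singularity, and it vanishes by (6). **(v)** A zero jump implies zero mass, which leads to a contradiction with $\Sigma_*\in T$. The full proof is in Appendix C.1.

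Starting from the largest variance goes back to Teicher [2]. The relation in (ii) is an analogue of the abelian relations of web geometry [10], and its derivation follows the usual separation of analytic singularities by direction [11]. Part (v) uses a heat potential, as [7] does in one dimension.

## 3 Examples

### 3.1 Synthetic cohorts: sharpness

**Proposition 1.** *For every $R\ge4$ there are two regular one-subtype models with the same law and disjoint analytic covariance paths, whose velocities have two positive and two negative eigenvalues at every stage.*

*Proof.* Let $O_s$ be the planar rotation through $2\pi s$, and let $F=\operatorname{diag}(1,-1)$. Take zero means, uniform stages, and

$$\Sigma(s)=\begin{pmatrix}2I&O_s\\O_s^\top&2I\end{pmatrix},\qquad\tilde\Sigma(s)=\begin{pmatrix}2I&O_sF\\FO_s^\top&2I\end{pmatrix}.$$

For $u=(u_1,u_2)\in\mathbb R^2\times\mathbb R^2$, both models have

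$$Q(u,s)=|u|^2+|u_1||u_2|\cos(2\pi s+\alpha),$$

where only the phase $\alpha$ depends on the model. Their characteristic functions therefore agree. Both velocities have eigenvalues $\pm2\pi$, each twice. The off-diagonal blocks have determinants $1$ and $-1$, so the paths are disjoint. For $R>4$, append independent standard normal coordinates. ∎

Thus three cannot be replaced by two in (R1), rank five cannot be replaced by four, and non-algebraicity cannot be dropped from (R2). The zero means are inessential: multiplying the common density by $e^{b^\top y}$ gives examples with $\theta(s)=\Sigma(s)b$.

The same calculation with $R=2$ matches $(2+\cos2\pi s)I$ with $2I+O_sF$, which is the example in the introduction. Both identities are instances of Ásgeirsson's mean value theorem [12].

Some condition such as (a) or (b) is also needed. The single Gaussian $\mathcal N(0,2)$ is a rigid model. It is also the mixture of $\mathcal N(B_\tau,2-\tau)$, where $B$ is Brownian motion and $\tau$ is its exit time from $(-1,1)$ capped at $1$. That mixture lies on a U-shaped trajectory [7].

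### 3.2 ELPAC: identification from three biomarkers at a time

The covariance model of [1] is

$$\Sigma_c(s)=A_c\operatorname{diag}(\nu_c(s))A_c^\top+D_c,\qquad\nu_{c,k}(s)=\exp\big(w_{c,k}^\top\psi(s)\big).\tag{7}$$

Here $A_c$ is $R\times K$, $D_c$ is positive diagonal, $\mathbf 1^\top w_{c,k}=0$, and $\psi$ is a continuous B-spline basis of degree at least one.

**Theorem 2 (Full-model identification).** *Let $R,K\ge3$, and fix loadings such that any three rows of each $A_c$ are linearly independent. For Lebesgue-almost every $(w_c,D_c)_{c\le C}$, the following holds for all Lipschitz mean paths and all stage laws with bounded densities. Every trajectory model that reproduces the law of each triple $(Y_r,Y_{r'},Y_{r''})$ has the same mixing measure.*

The proof is in Appendix C.2. For $K\ge3$, the conditions on $(A_c,w_c,D_c)$ hold with probability one under the priors of [1]. Its Hermite-spline means are Lipschitz, and its logit-normal stage densities are bounded given the covariates. The within-stage covariance, which Theorem 1 of [1] takes as given, is therefore determined along each trajectory by unlabeled data. The competitor may have any number of subtypes and need not have factor form.

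## 4 Discussion

Letting the covariance vary with a latent stage creates ambiguities, both between mean and variance and between different coordination patterns. Theorem 1 shows that they disappear when the covariance expands or contracts in three directions at once. This can be checked at one stage per piece, and it applies equally to a subtype whose mean is flat.

**Limitations.** The results concern uniqueness and give no estimation rates. The proof uses piecewise analyticity of the covariance throughout. We do not classify paths of velocity rank at most two, or algebraic paths of rank three or four that fail (R1). Applying Theorem 2 to incomplete data requires the triple laws to be observable. This holds if missingness is independent of $(c,S,Y)$ and each triple is sometimes measured.

## References

[1] S. Ding, Y. Zhang, X. Tian, Y. Guo and Y. Zhao. ELPAC: Endpoint-anchored latent progression with stage-varying multimodal coordination. arXiv:2611.08541, 2026.

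[2] H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.* 34:1265–1269, 1963.

[3] S. Yakowitz and J. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.* 39:209–214, 1968.

[4] H. Teicher. On the mixture of distributions. *Ann. Math. Statist.* 31:55–73, 1960.

[5] D. Le, N. Bariletto, A. Rinaldo and N. Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.

[6] C. Bruni and G. Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.* 13:1341–1357, 1985.

[7] N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.

[8] I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.

[9] S. Chakraborty and X. Nguyen. Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236, 2026.

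[10] J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.

[11] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[12] L. Ásgeirsson. Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Math. Ann.* 113:321–346, 1937.

[13] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67:5–42, 1988.

[14] M. Jarnicki and P. Pflug. *Separately Analytic Functions*. European Mathematical Society, 2011.

## A Appendix roadmap

Appendix B makes two reductions and proves three lemmas about rigid paths and their jumps. Appendix C proves Theorems 1 and 2.

## B Covariance paths and their jumps

### B.1 Reductions

**No rigid piece is straight.** Multiply both densities by $e^{-y^\top My/2}$, with $M\succ0$, and renormalize. This is a matrix form of the Möbius invariance in [7]. Components receive positive smooth weights and move by the injective map

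$$\hat\Sigma=(\Sigma^{-1}+M)^{-1},\qquad\hat m=\hat\Sigma\Sigma^{-1}m.$$

The map is birational and $\hat\Sigma'$ is congruent to $\Sigma'$. So rigidity and regularity are preserved, and it suffices to prove Theorem 1 for the new models.

With $P=\Sigma^{-1}$ we have

$$\hat\Sigma'=-\hat\Sigma P'\hat\Sigma,\qquad\hat\Sigma''=\hat\Sigma(2P'\hat\Sigma P'-P'')\hat\Sigma.$$

A transformed piece can thus lie in a line only if $2P'\hat\Sigma P'-P''\in\mathbb RP'$ wherever $P'\neq0$. At a stage with $\operatorname{rank}P'\ge3$ this is a proper algebraic condition on $M$, because $P'\hat\Sigma P'$ ranges over an open subset of a space of dimension at least six. Choosing $M$ generically, we assume from now on that no rigid piece lies in a line. By analyticity, none of its subarcs does.

**The graph.** The union of the covariance paths is a compact subanalytic set of dimension at most one [13]. It therefore splits into finitely many vertices and disjoint open analytic arcs, the *edges*. Add vertices so that:

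- every constant piece is a vertex;
- each edge is contained in, or disjoint from, the image of each piece;
- $\Sigma'$ has constant positive rank along each edge.

An edge is *rigid* if it lies in a rigid piece, and its velocity then has rank at least three. Over any point of an edge, $\operatorname{supp}\mu$ contains only finitely many means.

By Puiseux's theorem, each end of an edge at a vertex $\Sigma_*$, called a *branch*, has a parametrization

$$\Sigma_j(t)=\Sigma_*+t^{k_j}B_j+O(t^{k_j+1}),\qquad t>0,\quad B_j\ne0,\tag{8}$$

that is holomorphic and injective on a complex disc about $0$. We take the disc small enough that $\Sigma_j'$ has constant rank off $0$.

We will repeatedly use that a quadratic form of rank at least three is irreducible over $\mathbb C$. Any nonempty open piece of its zero set spans $\mathbb C^R$, and a quadratic form vanishing on such a piece is a multiple of it.

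### B.2 Rigid paths do not share critical variances

**Lemma 1.** *Let $\Sigma_1$ parametrize a subarc of a rigid edge and $\Sigma_2$ a subarc of any edge, each holomorphically on a connected complex domain. Consider the set of $u\in\mathbb C^R$ for which some $t,s$ satisfy*

$$Q_1(u,t)=Q_2(u,s),\quad\dot Q_1(u,t)=\dot Q_2(u,s)=0,\quad\Sigma_1'(t)\ne0,\quad\Sigma_1(t)\ne\Sigma_2(s).$$

*This set is null and meagre. The same holds in $\mathbb R^R$ with $t,s$ real.*

*Proof.* The solutions $(u,t,s)$ form a countable union of analytic manifolds. Their projection to $u$ is σ-compact, so it is meagre if it is null. If it is not null, Sard's theorem gives an analytic solution $(t(u),s(u))$ on an open set. In the real case, complexify it.

Put $\Delta(t,s)=\Sigma_1(t)-\Sigma_2(s)$. Differentiating $Q_1=Q_2$ in $u$ gives

$$\Delta(t(u),s(u))\,u=0.\tag{9}$$

The function $t(u)$ is nonconstant, since $\Sigma_1'(t)\ne0$. Shrink the open set so that $dt\ne0$, $\operatorname{rank}\Sigma_1'(t(u))\ge3$, and $u\mapsto(t,s)$ has constant rank. Each level set of $t$ is then an open piece of a critical quadric.

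If that constant rank is one, $s$ is locally constant on these level sets. They span $\mathbb C^R$, so (9) gives $\Delta=0$, a contradiction.

Otherwise the fibers of $(t,s)$ have codimension two, and (9) gives $\operatorname{rank}\Delta\le2$ on an open set of $(t,s)$. By analyticity this holds identically, with $t$ ranging over the whole rigid piece. Where $\Delta$ has its generic rank, differentiating $\Delta k=0$ along a local kernel field gives $k^\top\Sigma_1'(t)k=0$ for all $k\in\ker\Delta$.

For a dense set of real $t$, the form $\Sigma_1'(t)$ thus vanishes on a real subspace of codimension at most two. It cannot be definite on a three-dimensional subspace. Definiteness is an open condition, so (R1) fails at every stage. Moreover, the generic rank of $\Delta$ is exactly two, since a form vanishing on a hyperplane has rank at most two.

Now consider the algebraic set

$$\mathcal V=\{\Sigma:\operatorname{rank}(\Sigma-\Sigma_2(s))\le2\text{ for all }s\}$$

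of complex symmetric matrices, which contains the piece. Choose $u_1$ at which $\Delta(t(u_1),s(u_1))$ has rank two, and put $t_1=t(u_1)$. Differentiating the $3\times3$ minors shows that a Zariski tangent vector to $\mathcal V$ at $\Sigma_1(t_1)$ vanishes, as a quadratic form, on $\ker\Delta(t_1,s)$ for all $s$ near $s(u_1)$. By (9) it vanishes on an open piece of the critical quadric at $t_1$, so it is a multiple of $\Sigma_1'(t_1)$.

Hence $\mathcal V$ has local dimension at most one there. The Zariski closure of the piece is irreducible, lies in $\mathcal V$ and contains this point. It is therefore a curve, so (R2) also fails. This contradicts rigidity. ∎

### B.3 Continuation of jumps

Call a holomorphic germ at $(u,t)\in X$ *complete* if it is the germ of a function holomorphic on $X(D)$ for some disc $D$ about $t$.

**Lemma 2.** *Work over parameter values where $\Sigma'$ has constant positive rank.*

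1. *If $\Psi^+$ extends at one point $(u_0,t_0)\in X$, it extends at every $(u,t_0)\in X$. The same holds for $\Psi^-$.*
2. *At a smooth $t_0$, the germs of $W$ are complete. Completeness is preserved by analytic continuation within $X$.*
3. *Let $\operatorname{rank}\Sigma'\ge3$. If a function holomorphic on $X(D)$ satisfies (6) and extends holomorphically across one point of $(\mathbb C^R\times D)\setminus X$, then it is zero.*

*Proof.* (1) Let $\Omega$ be a relatively compact domain in $\{u:\dot Q(u,t_0)\ne0\}$ containing $u_0$ and $u$. For small $J$ and $\eta$, the function $\Psi^+$ is holomorphic on $\Omega\times\{|\tau-t_0|<3\eta,\ \operatorname{Im}\tau>0\}$. Expand it in powers of $\tau-t_0-i\eta$. Let $r(u)$ be the Hartogs radius, the supremum of radii for which the series converges uniformly near $u$.

Then $r\ge\eta$, with strict inequality exactly where $\Psi^+$ extends at $(u,t_0)$. By Hartogs' theorem, $-\log r$ is plurisubharmonic. The maximum principle shows that $r>\eta$ everywhere or nowhere.

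(2) On a small disc $D$ we can write $\Sigma'(t)=P(t)^\top(I\oplus0)P(t)$ with $P$ holomorphic and invertible. The coordinate $P(t)u$ identifies $X(D)$ with $\mathcal Y\times D$, where $\mathcal Y$ is the complement of a fixed quadric.

We use the Siciak–Zahariuta cross theorem [14, Ch. 5]. Let $U\subset\mathcal Y$ be a ball, and let $A\subset D$ be an open segment or an open disc. The theorem says that a separately holomorphic function on $(U\times D)\cup(\mathcal Y\times A)$ extends holomorphically to $\{\omega_{U,\mathcal Y}+\omega_{A,D}<1\}$, where $\omega$ denotes the regularized relative extremal function. Bounded plurisubharmonic functions on $\mathcal Y$ extend to $\mathbb C^R$ and are constant, so $\omega_{U,\mathcal Y}=0$. Also $\omega_{A,D}<1$. The extension is therefore defined on all of $\mathcal Y\times D$.

By part 1, real $t$ near a smooth $t_0$ are smooth. For each of them, the germs of $W$ define a holomorphic function on $\mathcal Y\times\{t\}$. Taking $A$ to be a real segment proves completeness. Taking $A$ to be a disc shows that, along any continuation, the set of complete germs is closed. That set is also open.

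(3) By Hurwitz's theorem, for an open set of $t$ the critical quadric meets the neighborhood on which the function extends. Fix such a $t$. The smooth part of the quadric is connected. The negative Laurent coefficients transverse to it vanish on an open piece, and hence everywhere on it. Its singular part has codimension at least two and is removable. The function is thus entire in $u$ and homogeneous of negative degree, so it is zero. The identity theorem finishes the proof. ∎

### B.4 A zero jump implies zero mass

**Lemma 3.** *If $W^0=W^1=0$ along an open interval $I$ of smooth points of a rigid edge, then $\mu$ vanishes over $\Sigma(I)$.*

*Proof.* The claim is local. Since $\operatorname{rank}\Sigma'\ge3$, the velocity is definite on some real plane $U$. Shrinking $I$ and possibly reversing $t$, assume $\operatorname{Re}\dot Q(u,t)<0$ for $t\in I$ and $u$ in a complex neighborhood $\Omega$ of the unit circle of $U$. We identify subintervals of $I$ with their images under $\Sigma$.

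*Endpoint terms.* Let $a<b$ in $I$. The jumps vanish, so $\Phi_{[a,b)}$ extends holomorphically to all $(u,v)$ with $u\in\Omega$ and $v\notin\{Q(u,a),Q(u,b)\}$. Define

$$H_b(\lambda u)=\operatorname*{Res}_{v=Q(u,b)}e^{\lambda^2(v-Q(u,b))}\big(\Phi^0_{[a,b)}+\lambda\Phi^1_{[a,b)}\big)(u,v).$$

The residue is independent of $a$, and by homogeneity depends only on $\lambda u$. Taking $a$ close to $b$, the same formula defines $H_b$ holomorphically everywhere off the critical quadric at $b$.

For $a'<a$, the sum $\Phi_{[a',a)}+\Phi_{[a,b)}$ is holomorphic at $Q(u,a)$. So (4) becomes

$$\int_{t\in[a,b)}e^{z^\top m+Q(z,t)}d\mu=e^{Q(z,b)}H_b(z)-e^{Q(z,a)}H_a(z),\tag{10}$$

first on $\Omega$ and then off both critical quadrics. The edge is not straight, so we can choose $a$ for which these irreducible quadrics differ. Then (10) extends $H_b$ off a set of codimension two. Hence every $H_b$ is entire.

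*Growth.* Compute the residue on a small circle. For every $\eta>0$ this gives

$$|H_b(\lambda u)|\le L_\eta e^{\eta|\lambda|^2},$$

uniformly over unit vectors $u\in U$. Since $Q(u,\cdot)$ decreases, (10) shows that $H_b(\lambda u)$ is bounded for imaginary $\lambda$. Applying (10) to an interval $[b,b')$ bounds it by $Le^{L|\lambda|}$ for real $\lambda$. The Phragmén–Lindelöf theorem, for order two and minimal type in each quadrant, yields

$$|H_b(\lambda u)|\le Le^{L|\operatorname{Re}\lambda|}$$

uniformly in $u$.

The degree-$n$ homogeneous part of $H_b$ is therefore at most $L(eL/n)^n$ on the unit circle of $U$. Its coefficients in the basis $(z_1+iz_2)^k(z_1-iz_2)^{n-k}$ obey the same bound. So $H_b$ has exponential type on the complexification of $U$, and it is bounded on $iU$. By the Paley–Wiener–Schwartz theorem, it is there the Laplace transform of a compactly supported distribution $p_b$ on $U$.

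*Unique continuation.* Projecting all means and covariances to $U$, equation (10) reads

$$p_b=p_a*\mathcal N\big(0,\Sigma(a)-\Sigma(b)\big)+\int_{t\in[a,b)}\mathcal N\big(m,\Sigma(t)-\Sigma(b)\big)\,d\mu.$$

The right side is an integrable function. It is real analytic away from the finitely many projected means over $\Sigma(b)$. Indeed, as $t\uparrow b$ the means approach that finite set and the covariances are comparable to $(b-t)I$. The Gaussian kernels are therefore uniformly bounded on a small complex neighborhood of any other point.

A plane minus a finite set is connected, and $p_b$ has compact support. Hence $p_b=0$, and $H_b$ vanishes on $U$. The argument applies to all nearby planes, so $H_b\equiv0$.

By (10), for every $z$ the $t$-marginal of $e^{z^\top m}\mu$ vanishes on $I$. The Fourier transform in $(m,t)$ of the restriction of $\mu$ is therefore zero. ∎

## C Identifiability details

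### C.1 Proof of Theorem 1

Suppose $\mu\ne0$. Write its Jordan decomposition as $\mu^+-\mu^-$, and let $T^\pm$ be the covariance projections of the two supports. Take $z=\lambda u$ in (2) and compare the growth rates of the two parts as $\lambda\to\infty$. This gives

$$\max_{T^+}Q_\Sigma(u)=\max_{T^-}Q_\Sigma(u)=h(u).\tag{11}$$

Since $\mu^+\le G$, the set $T^+$ lies in the union of the vertices and the rigid edges.

**Step 1 (choice of a direction).** We find a real $u_0$ for which $Q_\Sigma(u_0)$ has a unique maximizer $\Sigma_*\in T$ and one of the following holds:

- *Fold:* $\Sigma_*=\Sigma(t_0)$ lies on a rigid edge, with $\dot Q(u_0,t_0)=0>\ddot Q(u_0,t_0)$ and $\Sigma'(t_0)u_0\ne0$.
- *Vertex:* after declaring $\Sigma_*$ a vertex, every branch (8) has $u_0^\top B_ju_0\ne0$.

Let $Z\subset T$ consist of the vertices in $T$ and the points that are not two-sided accumulation points of $T$ along their edge. This set is countable.

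Suppose first that each closed set $\{u:h(u)=Q_\Sigma(u)\}$, $\Sigma\in Z$, has empty interior. Outside a meagre set of $u$, every maximizer is then a critical point on an edge. By (11), one of them is on a rigid edge, and by Lemma 1 we may assume it is the only maximizer.

The kernels of $\Sigma'(t)$ along rigid edges have codimension at least three, so their union is null and meagre. Off this union, Sard's theorem for the projection $\{\dot Q=0\}\to\mathbb R^R$ excludes $\ddot Q=0$ outside another null meagre set. The maximizer is approached by $T$ from both sides, so $\ddot Q<0$. This is the fold case.

Otherwise $h=Q_{\Sigma_*}$ on an open set $O$, for some $\Sigma_*\in Z$. Declare $\Sigma_*$ a vertex, and shrink $O$ so that no $u^\top B_ju$ vanishes on it. If $\Sigma$ is another maximizer at $u\in O$, then $Q_{\Sigma_*}-Q_\Sigma\ge0$ has an interior zero, so $(\Sigma-\Sigma_*)u=0$. The union of these kernels is null, except possibly over edges on which $\operatorname{rank}(\Sigma-\Sigma_*)\equiv1$. Such edges have velocity rank at most two and are not rigid. In case (a) there are none, and almost every $u\in O$ gives the vertex case.

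In case (b), choose $u\in O$ for which no point of $T^+$ other than $\Sigma_*$ is a maximizer. By (11), $\Sigma_*\in T^+$. Shrinking $O$ around $u$, we obtain from (8) and compactness that

$$Q_{\Sigma_*}(u)-Q_\Sigma(u)\ge\kappa\|\Sigma-\Sigma_*\|\qquad(u\in O,\ \Sigma\in T^+)$$

for some $\kappa>0$. Let $m_*$ be the unique mean of $\mathcal M$ at $\Sigma_*$. Regularity gives $|m-m_*|\le L\|\Sigma-\Sigma_*\|$ on $\operatorname{supp}G$, and $G\{\|\Sigma-\Sigma_*\|\le r\}\le Lr$. Hence, for $u\in O$,

$$\int\cosh\big(\lambda u^\top(m-m_*)\big)\,e^{\lambda^2(Q_\Sigma(u)-Q_{\Sigma_*}(u))}\,d\mu^+=O(\lambda^{-2}).\tag{12}$$

By (2), the same bound holds for $\mu^-$.

Suppose that, for some direction in $O$, a maximizer $\Sigma(s_1)$ lies on one of the exceptional edges. Locally that edge is $\Sigma(s)=\Sigma_*-a(s)a(s)^\top$, with $a$ analytic and nonzero, and $a(s_1)^\perp$ meets $O$. The marginal $\varpi$ of $\mu^-$ on the edge charges every neighborhood of $s_1$. Repeated bisection gives points $s_0$ arbitrarily near $s_1$ with

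$$\limsup_{r\downarrow0}\ \varpi[s_0-r,s_0+r]/r>0.$$

Choose such an $s_0$ and a direction $u\in O\cap a(s_0)^\perp$. Since $\cosh\ge1$, the integral (12) for $\mu^-$ is at least a constant times $\varpi[s_0-1/\lambda,s_0+1/\lambda]$. This is not $o(1/\lambda)$, a contradiction. So again almost every $u\in O$ gives the vertex case.

**Step 2 (the fold case).** By the Morse lemma with parameters, $Q(u,\tau)=v_0(u)-y^2$ near $(u_0,t_0)$, where $y=y(u,\tau)$ is a holomorphic coordinate that is real on real points. Let $\tau^*$ be the point with coordinate $-y$. At $(u_0,t_0)$,

$$d\tau+d\tau^*=-2\,u_0^\top\Sigma'(t_0)\,du/\ddot Q\ne0.$$

So $\tau$ and $\tau^*$ are two coordinates of a holomorphic chart, which we take to be a small polydisc.

The function $\Theta(u,\tau)=\Phi_T(u,Q(u,\tau))$ is holomorphic on the four quadrants given by the signs of $\operatorname{Im}\tau$ and $\operatorname{Im}\tau^*$. For real $u$ and nonreal $\tau$, these signs are opposite and $Q(u,\tau)\notin(-\infty,v_0(u)]$. Since $h(u)\le v_0(u)$, equation (5) and the identity theorem give $\Theta=0$ on both mixed quadrants.

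Near a point with $\tau$ real and $\tau^*$ nonreal, we have $\dot Q\ne0$, and $\Theta-\Psi$ is holomorphic. Thus $\Psi^-$ extends there if $\operatorname{Im}\tau^*>0$, and $\Psi^+$ extends if $\operatorname{Im}\tau^*<0$. By Lemma 2, all real $t$ near $t_0$ are smooth and $W$ is holomorphic on some $X(D)$.

After shrinking the chart, $W=\Theta$ on the part of the quadrant $(+,+)$ that lies in $X$. That quadrant also contains points with $\tau=\tau^*$, where $\dot Q=0$. Lemma 2(3) gives $W=0$, and Lemma 3 contradicts $\Sigma_*\in T$.

**Step 3 (the relation at a vertex).** Now assume the vertex case. Subtract $\Sigma_*$ from all covariances and shift $v$ by $Q_{\Sigma_*}(u)$, so that $\Sigma_*=0$. Let $j=1,\dots,N$ index the branches with $u_0^\top B_ju_0<0$. The other branches miss $T$ near $0$. If $N=0$, go to Step 6.

For $u$ near $u_0$ and small $v<0$, let $t_j(u,v)$ be the solution of $Q_j(u,t_j)=v$ that is small and positive for real $u$. It is a convergent series in $u-u_0$ and $(-v)^{1/k_j}$, and

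$$dt_j=\big(dv-u^\top\Sigma_j(t_j)\,du\big)/\dot Q_j.\tag{13}$$

For $j\ne l$, the vector $(\Sigma_j(t_j)-\Sigma_l(t_l))u$ is not identically zero. Otherwise $t_l=f(t_j)$ locally, so $Q_j(u,t)=Q_l(u,f(t))$ on an open set and the branches overlap. Move $u_0$ slightly so that the leading coefficient in $v$ of each such vector is nonzero at $u_0$. This preserves the vertex case. The $dt_j$ are then pairwise independent for $u$ near $u_0$ and all small complex $v\ne0$, under every continuation around $v=0$.

We claim that all small $t>0$ are smooth on each of these branches, and that

$$\sum_{j=1}^NW_j\big(u,t_j(u,v)\big)=0.\tag{14}$$

Fix a small $v_1<0$ and put $t_j^0=t_j(u_0,v_1)$. Near $(u_0,v_1)$ write $\Phi_T=\sum_j\Phi_j+\Phi_{\rm rest}$, where $\Phi_j$ comes from a short interval about $t_j^0$ and $\Phi_{\rm rest}$ is holomorphic.

Each $\Phi_j$ is holomorphic on $\Omega_j=\{\operatorname{Im}t_j<0\}$. Locally this is the region where $\operatorname{Im}v$ exceeds a smooth function of $(u,\operatorname{Re}v)$. Intersections of the $\Omega_j$ are therefore connected in a suitable small box. By (5), $\sum_j\Phi_j+\Phi_{\rm rest}=0$ on $\bigcap_j\Omega_j$.

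Let $\mathcal S$ be the set of $j$ for which $\Phi_j|_{\Omega_j}$ does not extend at $(u_0,v_1)$, and suppose it is nonempty. The sum $\sum_{\mathcal S}\Phi_j$ extends from $\bigcap_{\mathcal S}\Omega_j$ to a full neighborhood. The vectors $\Sigma_l(t_l^0)u_0$ are distinct, so for some real $e$ a single $j\in\mathcal S$ maximizes $e^\top\Sigma_l(t^0_l)u_0$ over $l\in\mathcal S$. Consider the point

$$u=u_0+i\delta e,\qquad v=Q_j(u,t_j^0),$$

with $\delta>0$ small. It has $t_j=t_j^0$. By (13) and $\dot Q_l<0$, it lies in $\Omega_l$ for every other $l\in\mathcal S$. Hence $\Phi_j|_{\Omega_j}$ extends at this point. By Lemma 2(1) it extends at $(u_0,v_1)$, a contradiction.

So $\mathcal S$ is empty. The same argument applies on the sides $\{\operatorname{Im}t_j>0\}$. Subtracting the two extended identities gives (14).

**Step 4 (continuation around the vertex).** Put $v=-e^\zeta$. On a convex domain

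$$\mathcal D=\{|u-u_0|<\eta,\ \operatorname{Re}\zeta<-L\},$$

the $t_j$ are holomorphic with pairwise independent differentials. Each pair $(u,t_j)$ is a local chart with values in the set $X_j$ of branch $j$. We show that the germs $f_j=W_j(u,t_j)$ continue to all of $\mathcal D$.

Suppose they have been continued to a Euclidean ball $\mathcal B$ with closure in $\mathcal D$. They remain complete by Lemma 2(2). Let $b\in\partial\mathcal B$. The real tangent hyperplane at $b$ contains only one complex hyperplane. So for all $j$ but at most one, the level set of $t_j$ through $b$ is transverse to the sphere.

For such a $j$, transversality gives a product neighborhood $U\times D$ of $b$, in the chart $(u,t_j)$, with the following property. For every smaller concentric disc $D'$, the set $\mathcal B\cap(U\times D')$ is connected and contains a point with $t_j=t_j(b)$. Completeness at that point extends $f_j$ across $b$. The remaining function, if there is one, extends by (14).

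Thus all $f_j$ extend to a larger ball. It follows that they continue along every path in $\mathcal D$, and they are single valued by the monodromy theorem.

The function $\zeta=\log(-Q_j(u,t))$ is holomorphic in $(u,\log t)$ for $u$ near $u_0$ and small $t\ne0$. By completeness, there is therefore $\rho>0$ such that each $W_j$ is holomorphic in $(u,\log t)$ on

$$\{u\in\mathbb C^R,\ 0<|t|<\rho,\ \dot Q_j(u,t)\ne0\},\tag{15}$$

with $\arg t$ unrestricted.

**Step 5 (reaching a critical quadric).** Suppose branch 1 is rigid, and write $k=k_1$. We show that $W_1=0$.

*A complex direction.* Put $u_\delta=u_*+\delta e$ with $e$ generic. Let $n_j\le2$ be the order in $\delta$ of $Q_j(u_\delta,\cdot)$, so that $\delta^{-n_j}Q_j(u_\delta,\cdot)\to g_j\not\equiv0$. Note that $n_j\le1$ unless $\Sigma_j(\cdot)u_*\equiv0$. We choose $u_*$ and $n$ so that

$$|u_\delta^\top B_1u_\delta|\asymp\delta^n,\qquad n_1<n,\qquad n_j\le n\ \text{ for all }j.$$

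- If $\operatorname{rank}B_1\ge3$, take $n=1$ and $u_*$ generic on the quadric $u^\top B_1u=0$. It lies in no $\ker B_j$. Also $Q_1(u_*,\cdot)\not\equiv0$, because the branch is not straight.
- If $\operatorname{rank}B_1\le2$, take $n=2$ and $u_*\in\ker B_1$ with $\Sigma_1(\cdot)u_*\not\equiv0$. Such a vector exists because $\operatorname{rank}\Sigma_1'\ge3$.

Shrink $\rho$ so that no $g_j$ vanishes on $0<|t|\le\rho$. Two irreducible complex curve germs either coincide or meet only at the origin. So we may also assume, for each $j$, one of two alternatives: the images of $0<|t|\le\rho$ under $\Sigma_j$ and $\Sigma_1$ are disjoint, or $\Sigma_j=\Sigma_1\circ\chi_j$ for a univalent $\chi_j$ fixing $0$.

Put $r=\kappa\delta^n$ with $\kappa>0$ small and fixed. For small $\delta$, the direction $u=u_\delta$ satisfies

$$u^\top B_ju\ne0,\qquad\min_{|t|=\rho}|Q_j(u,t)|>r\qquad\text{for all }j,\tag{16}$$

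$$\max\{|t|:\ |t|\le\rho,\ |Q_1(u,t)|\le r\}<\big|2r/u^\top B_1u\big|^{1/k}.\tag{17}$$

In (17), the left side tends to zero because $n_1<n$, while the right side is bounded below. Fix such a $\delta$ and $r$. Conditions (16) and (17) are open in $u$, so we can fix a $u$ satisfying them outside the null sets of Lemma 1.

*A critical point.* By (16), each $Q_j(u,\cdot)$ is a proper map from $\{|t|<\rho,\ |Q_j|<r\}$ to the disc $|v|<r$. Let $\varphi$ be a local holomorphic solution of $Q_1(u,\varphi(y))=y^k$ with $\varphi(0)=0$. Then $|\varphi'(0)|=|2/u^\top B_1u|^{1/k}$. By (17) and Schwarz's lemma, $\varphi$ cannot be continued as a solution throughout $|y|<r^{1/k}$.

Let $y_\circ$ be an obstruction of least modulus. By properness, as $y\to y_\circ$ the value $\varphi(y)$ tends to a critical point $t_\circ$ of $Q_1(u,\cdot)$. Its critical value $v_\circ=y_\circ^k$ satisfies $0<|v_\circ|<r$, so $0<|t_\circ|<\rho$.

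Join $0$ to $v_\circ$ by a simple polygonal arc $\gamma$ whose interior lies in $0<|v|<|v_\circ|$ and avoids the finitely many critical values of all $Q_j(u,\cdot)$. One of the $k$ lifts of $\gamma$ through $Q_1$ that start at $t=0$ ends at $t_\circ$.

*Transport of the relation.* The set $\{u:u^\top B_ju\ne0\text{ for all }j\}$ is connected. Along a path in it from $u_0$ to our $u$, the $t_j$ remain in (15) whenever $\operatorname{Re}\zeta$ is sufficiently negative. So (14) continues to a neighborhood of $u$ for all such $\zeta$.

Adding $2\pi i$ to $\zeta$ permutes the $k$ small values of $t_1$ cyclically. We may thus assume that $t_1$ is the lift ending at $t_\circ$. Continue (14) along $\gamma$. Each $t_j$ stays in (15) and converges to some $t_j^\circ$ with $0<|t_j^\circ|<\rho$.

*No other term is critical.* Suppose $t_j^\circ$ is critical for some $j\ne1$. Lemma 1 gives $\Sigma_j(t_j^\circ)=\Sigma_1(t_\circ)$. Hence $\Sigma_j=\Sigma_1\circ\chi_j$, and $\chi_j(t_j)$ is also a lift of $\gamma$ through $Q_1$ from $0$ to $t_\circ$.

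This lift differs from $t_1$. The two were different at $u_0$ because the real branches are disjoint, and distinct simple roots stay distinct under continuation. Together they form a Jordan curve that $Q_1(u,\cdot)$ maps into $\gamma$. The image of its interior is then a nonempty bounded open set with boundary in $\gamma$. This is impossible, since $\mathbb C\setminus\gamma$ is connected, dense and unbounded.

All terms of (14) with $j\ne1$ are therefore holomorphic functions of $(u,v)$ near $(u,v_\circ)$. Substituting $v=Q_1(u,t)$ extends $W_1$ across the critical point $(u,t_\circ)$. By Lemma 2(3) and the identity theorem, $W_1=0$ on (15). By Lemma 3, $\mu$ has no mass over the part of branch 1 with $0<t<\rho$.

**Step 6 (the vertex itself).** By Step 5, $\mu$ has no mass near $\Sigma_*$ over any rigid branch.

In case (b), $G$ gives no mass to $\{\Sigma=\Sigma_*\}$ or to nonrigid edges. So $\mu^+\le G$ vanishes near $\Sigma_*$. But $\Sigma_*$ is the unique maximizer, so (11) gives $\Sigma_*\in T^+$, a contradiction.

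In case (a), every branch is rigid, so $\Sigma_*$ is isolated in $T$. Let $\mu_*$ be the restriction of $\mu$ to $\{\Sigma=\Sigma_*\}$. For real $u$ near $u_0$, equation (2) gives

$$\int e^{\lambda u^\top m}\,d\mu_*=O(e^{-\kappa\lambda^2})\qquad(\lambda\to+\infty).$$

An entire function of exponential type that decays faster than every exponential along a ray is zero. So the Laplace transform of $\mu_*$ vanishes on an open set, and $\mu_*=0$. This contradicts $\Sigma_*\in T$.

Hence $\mu=0$ in both cases. ∎

### C.2 Proof of Theorem 2

**Step 1 (every triple is rigid).** Fix a subtype, a triple of biomarkers and a knot interval. Let $a_k\in\mathbb R^3$ be the restricted loading columns, and let $P_k=w_k^\top\psi$, which is a polynomial on the interval.

The splines with centered coefficients include $s$ minus a constant. So, for almost every $w$, no nontrivial integer combination of the $P_k$ is constant. Exponentials of real polynomials with pairwise nonconstant differences are linearly independent over the polynomials, as one sees by comparing growth at infinity.

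By the Cauchy–Binet formula, the restricted path therefore satisfies

$$\det\Sigma'=\sum_{k<l<n}\det(a_k,a_l,a_n)^2\,P_k'P_l'P_n'\,e^{P_k+P_l+P_n}\not\equiv0.$$

The $e^{P_k}$ are also algebraically independent. The Zariski closure of the piece is thus a translate of $\operatorname{span}\{a_ka_k^\top\}$, which has dimension at least three. Hence (R2) holds.

**Step 2 (covariances determine labels).** Let $\mathcal O$ be a set of $d\in\{2,3\}$ biomarkers. For fixed labels $(c,s)\ne(c',s')$, the equation $\Sigma_{c,\mathcal O}(s)=\Sigma_{c',\mathcal O}(s')$ has codimension at least $d$ in the parameters $(w,D)$:

- If $c\ne c'$, its diagonal determines $d$ entries of $D_c$ from the other parameters.
- If $c=c'$, choose $d$ independent restricted loading columns. The equation determines the $d$ corresponding differences $\nu_{c,k}(s)-\nu_{c,k}(s')$ from the other activations. Each difference is a nonconstant analytic function of its own vector $w_{c,k}$.

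The second argument also applies to $\Sigma'_{c,\mathcal O}(s)=0$, with one-sided derivatives in place of differences.

These incidence sets are semianalytic, and the labels contribute at most two dimensions. By stratification and Sard's theorem, almost every parameter has no solutions when $d=3$ and at most countably many when $d=2$. Each triple's model is then rigid and regular, for every choice of Lipschitz means and bounded stage densities.

**Step 3 (gluing the triples).** A marginal of a trajectory model is a trajectory model. By Theorem 1(b), $G$ and the competitor's measure $\tilde G$ have the same projection to each triple's mean and covariance block.

Under $\tilde G$, each triple therefore almost surely determines a unique label $(c,s)$ of the true model, and this label has law $\pi$. Two triples sharing a pair have the same label almost surely, because $\pi$ has no atoms and the pair has only countably many ambiguous labels. Any two triples are linked by a chain of such overlaps, so all the labels agree.

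Every entry of $(m,\Sigma)$ belongs to some triple. Hence $(m,\Sigma)=(\theta_c(s),\Sigma_c(s))$ with $(c,s)\sim\pi$, and $\tilde G=G$. ∎
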